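# On the exact radius of metric regularity under set-valued perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a mapping with closed graph between Banach spaces. We consider the set-valued perturbations $G$ with a given Hausdorff-Lipschitz constant whose diameter at the reference point is at most a given number, up to an arbitrarily small excess. We determine the worst rate of regularity of $F+G$ on a neighborhood that is independent of $G$. This gives an exact radius of metric regularity for every diameter, both for closed-valued and for convex-valued perturbations. The two radii differ: in Asplund spaces, convex-valued perturbations detect only those singularities of $F$ which are visible from points near the reference value. If the graph of $F$ is convex, convex-valued perturbations obey the Lyusternik–Graves estimate with no restriction on the diameter. For closed-valued perturbations we also find the exact radius for regularity at the reference point alone, provided that the range space is finite-dimensional and the value of $F$ at that point has empty interior.

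**Keywords** Metric regularity · Set-valued perturbation · Radius theorem · Diameter · Robinson–Ursescu theorem

**Mathematics Subject Classification (2020)** 49J53 · 49K40 · 90C31

## 1 Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $B(x,r)$ is a closed ball, and $[w,v]$ is the segment joining $w$ and $v$. We write $d(x,A)$ for the distance from a point to a set, $e(A,D):=\sup_{x\in A}d(x,D)$ for the excess, and $\operatorname{diam}A$ for the diameter. The graph of $F:X\rightrightarrows Y$ is $\operatorname{gph}F$, and $F^{-1}(D):=\{x\mid F(x)\cap D\ne\emptyset\}$ for $D\subset Y$. For sets of nonnegative numbers, $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

The mapping $F$ is **metrically regular** at $\bar x$ for $\bar y\in F(\bar x)$ with constant $c>0$ if

$$d(x,F^{-1}(y))\le c\,d(y,F(x)) \tag{1}$$

for all $(x,y)$ near $(\bar x,\bar y)$. The supremum of $1/c$ over these constants is the rate of regularity, $\operatorname{sur}F(\bar x|\bar y)\in[0,\infty]$. The Fréchet coderivative $\widehat D^*F(x|y)(y^*)$ consists of all $x^*\in X^*$ such that

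$$\langle x^*,x'-x\rangle-\langle y^*,y'-y\rangle\le o(\|x'-x\|+\|y'-y\|)\quad\text{for }(x',y')\in\operatorname{gph}F .$$

We use the following standard facts (see [6, 12], and [13, Theorem 4.1] for the last one).

**Proposition 1** *Let $(\bar x,\bar y)\in\operatorname{gph}F$.*

*(i) If (1) holds whenever $\|x-\bar x\|$, $\|y-\bar y\|$ and $d(y,F(x))$ are less than $r$, then it holds whenever $\|x-\bar x\|$ and $\|y-\bar y\|$ are less than $cr/(1+c)$.*

*(ii) The number $\operatorname{sur}F(x|y)$ depends only on the part of $\operatorname{gph}F$ near $(x,y)$, and it is a lower semicontinuous function on $\operatorname{gph}F$.*

*(iii) If $X,Y$ are Asplund spaces and $\operatorname{gph}F$ is closed, then*

$$\operatorname{sur}F(\bar x|\bar y)=\sup_{\delta>0}\inf\{\|x^*\|\mid x^*\in\widehat D^*F(x|y)(y^*),\ \|y^*\|=1,\ x\in B(\bar x,\delta),\ y\in F(x)\cap B(\bar y,\delta)\}.$$

For single-valued perturbations, stability is described by the rate alone.

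**Theorem 1** *Let $F$ have closed graph, and let $g:X\to Y$ be Lipschitz near $\bar x$ with constant $k$ and satisfy $g(\bar x)=0$. Then*

$$\operatorname{sur}(F+g)(\bar x|\bar y)\ge\operatorname{sur}F(\bar x|\bar y)-k .$$

*If $X$ and $Y$ are Asplund spaces, the infimum of those $k$ for which some such $F+g$ is not metrically regular at $\bar x$ for $\bar y$ equals $\operatorname{sur}F(\bar x|\bar y)$.*

The inequality is the extended Lyusternik–Graves theorem [6, 12]. The second assertion is the radius theorem, due to Dontchev, Lewis and Rockafellar [4] in finite dimensions and to Gfrerer and Kruger [9] in Asplund spaces.

The inequality fails for set-valued perturbations [6, Example 5I.1]. One remedy is the local sum-stability assumption of Durea and Strugariu [7]; see also [14]. Another, introduced by Adly, Cibulka and Ngai [1], is to bound the diameter of the perturbation at $\bar x$. He and Xu enlarged that bound as follows; for related results on almost regularity see [2].

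**Theorem 2** ([10, Theorem 5]) *Let $F,G:X\rightrightarrows Y$ have closed graphs, $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. Let $a,b,c,k>0$ with $kc<1$. Suppose that (1) holds on $B(\bar x,a)\times B(\bar y,b)$ and that*

$$e(G(x),G(x'))\le k\|x-x'\| \tag{2}$$

*for $x,x'\in B(\bar x,a)$. If $\operatorname{diam}G(\bar x)<b$, then $F+G$ is metrically regular at $\bar x$ for $\bar y+\bar z$ with constant $c/(1-kc)$.*

These results give sufficient conditions. They do not say which diameters and Lipschitz constants a given mapping $F$ tolerates, or whether convexity of the values of $G$ changes the answer. These are the questions studied here.

After a translation we may take $\bar z=0$. For $k\ge0$ and $b\in[0,\infty]$, let $\mathcal G(k,b)$ be the class of closed-valued mappings $G$ which satisfy (2) on $X$ and for which $0\in G(\bar x)$ and $\operatorname{diam}G(\bar x)\le b$. Define the worst rate and the radius by

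$$S(k,b):=\sup_{r>0}\ \inf\{\operatorname{sur}(F+G)(x|w)\mid G\in\mathcal G(k,b+r),\ w\in(F+G)(x),\ \|x-\bar x\|<r,\ \|w-\bar y\|<r\}, \tag{3}$$

$$\operatorname{rad}(b):=\inf\{k\ge 0\mid S(k,b)=0\}.$$

Thus $S(k,b)>0$ means that the perturbed mappings are regular with a common constant at all points of a common neighborhood, and that this survives a small increase of $b$. The argument for Theorem 2 gives stability of this uniform kind. Restricting to convex-valued $G$ defines $\mathcal G^{\rm co}$, $S^{\rm co}$ and $\operatorname{rad}^{\rm co}$.

In Section 2 we compute $S$ and $S^{\rm co}$ for every mapping with closed graph between Banach spaces (Theorem 4). They are governed by a version of (1) in which the target point is replaced by a pair of points and by a segment, respectively.

Section 3 expresses the radii through local data of $F$. For instance, if $\dim Y<\infty$, $b<\infty$ and $\bar y\notin\operatorname{int}F(\bar x)$, then

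$$\operatorname{rad}(b)=\min\{\operatorname{sur}F(\bar x|y)\mid y\in F(\bar x)\cap B(\bar y,b)\}. \tag{4}$$

In Asplund spaces, $\operatorname{rad}^{\rm co}(b)$ involves only the points of $F(x)$ that can be seen from near $\bar y$, and only the normals that face the observer. If $\dim Y<\infty$ and $F(\bar x)$ has empty interior, we also obtain the radius for closed-valued perturbations without any uniformity requirement (Theorem 6). We do not determine this non-uniform radius in general, and Example 4 shows that it can be larger.

Section 4 gives two classes of mappings which tolerate convex-valued perturbations of any diameter. One of them consists of all mappings with closed convex graph.

## 2 The exact radius under set-valued perturbations

From now on $F:X\rightrightarrows Y$ has closed graph, $(\bar x,\bar y)\in\operatorname{gph}F$ and $b\in[0,\infty]$. We treat both classes of perturbations together by setting

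$$P(w,v):=\{w,v\}\ \text{ in the general case},\qquad P(w,v):=[w,v]\ \text{ in the convex case}.$$

For $c,\delta>0$, consider the condition

$$\begin{gathered}d\big(x,F^{-1}(P(w,v))\big)\le c\,d(v,F(x))\\ \text{whenever }\ \|x-\bar x\|<\delta,\quad \|w-\bar y\|<\delta,\quad \|v-w\|<b+\delta,\quad d(v,F(x))<\delta .\end{gathered} \tag{5}$$

Let $\sigma(b)$ in the general case, and $\sigma^{\rm co}(b)$ in the convex case, be the supremum of $1/c$ over all $c$ for which (5) holds with some $\delta$. For $v=w$, (5) is metric regularity. Hence

$$\sigma(b)\le\sigma^{\rm co}(b)\le\operatorname{sur}F(\bar x|\bar y), \tag{6}$$

and both functions are nonincreasing in $b$.

The first result shows that (5) is sufficient for stability. The graph of the sum is not assumed to be closed.

**Theorem 3** *Assume (5), and let $a>0$ and $k\ge0$ with $kc<1$. There is $r>0$, depending only on $a,c,k,\delta$, with the following property. Let $G$ have closed values, which in the convex case are also convex. Suppose that (2) holds on $B(\bar x,a)$ and that $0\in G(\bar x)\subset B(0,b+r)$. Then $H:=F+G$ satisfies*

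$$d(x,H^{-1}(w))\le\frac{c}{1-kc}\,d(w,H(x))\quad\text{whenever }\|x-\bar x\|<r,\ \|w-\bar y\|<r. \tag{7}$$

*Proof* Fix $c_1>c$ and $k_1>k$ with $k_1c_1<1$, and choose $r>0$ such that

$$Mr<\min\{a,\delta\},\qquad\text{where }M:=1+2k_1+\frac{2+c_1}{1-k_1c_1}.$$

By Proposition 1(i), it suffices to prove (7) when $d(w,H(x))<r$ and then to decrease $r$. Take any $c'\in(c,c_1)$ and $k'\in(k,k_1)$, and put $q:=k'c'$.

Let $\|x_0-\bar x\|<r$ and $\|w-\bar y\|<r$. Let $y_0\in F(x_0)$ and $z_0\in G(x_0)$ satisfy $\rho:=\|w-y_0-z_0\|<r$. We show that

$$d(x_0,H^{-1}(w))\le \frac{c'\rho}{1-q}. \tag{8}$$

We may assume $\rho>0$. Put $C(x):=w-G(x)$ and $u_0:=w-z_0\in C(x_0)$. Since $w\in C(\bar x)$, there is $w_0\in C(x_0)$ with $\|w_0-w\|\le k'r$. Moreover $\|z_0\|\le b+r+kr$, so

$$\|u_0-w_0\|\le b+r+2k'r .$$

We construct $x_n$, $y_n\in F(x_n)$ and $u_n,w_n\in C(x_n)$ such that $\|u_n-y_n\|\le q^n\rho$ and

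$$y_{n+1}\in P(w_n,u_n),\qquad\|x_{n+1}-x_n\|\le c'q^n\rho,\qquad\|w_{n+1}-w_n\|\le q^{n+1}\rho. \tag{9}$$

Write $\ell_n:=\|u_n-w_n\|$. In both cases $y_{n+1}$ lies on the segment $[w_n,u_n]$, so these requirements imply

$$\ell_{n+1}\le\|y_{n+1}-w_n\|+2q^{n+1}\rho=\ell_n-\|u_n-y_{n+1}\|+2q^{n+1}\rho. \tag{10}$$

Suppose that the points have been constructed up to index $n$. Summing (9) and (10) over the previous steps gives

$$\|x_n-\bar x\|\le Mr,\qquad\|w_n-\bar y\|\le Mr,\qquad\ell_n\le b+Mr .$$

Also $d(u_n,F(x_n))\le q^n\rho<\delta$. Hence (5) applies to $(x_n,w_n,u_n)$. It yields $x_{n+1}$ with $\|x_{n+1}-x_n\|\le c'q^n\rho$ and a point $y_{n+1}\in F(x_{n+1})\cap P(w_n,u_n)$. In particular $\|x_{n+1}-\bar x\|\le Mr<a$.

In both cases $P(w_n,u_n)\subset C(x_n)$. By (2), the distances from $y_{n+1}$ and from $w_n$ to $C(x_{n+1})$ are therefore at most $kc'q^n\rho<q^{n+1}\rho$. This provides $u_{n+1}$ and $w_{n+1}$ and completes the construction.

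The sequence $(x_n)$ converges to some $\hat x$ with $\|\hat x-x_0\|\le c'\rho/(1-q)$. Since $\ell_0$ is finite and $\ell_n\ge0$, (10) gives $\sum_n\|u_n-y_{n+1}\|<\infty$. Thus $\sum_n\|y_n-y_{n+1}\|<\infty$, and $(y_n)$ and $(u_n)$ have a common limit $\hat y$.

We have $\hat y\in F(\hat x)$ because $\operatorname{gph}F$ is closed. We have $\hat y\in C(\hat x)$ by (2), because $C(\hat x)$ is closed. So $w\in H(\hat x)$, which proves (8). Letting $\rho\to d(w,H(x_0))$, $c'\to c$ and $k'\to k$, we obtain (7). □

A single step of this iteration may move $y_n$ by a large amount. The sequence still converges because such moves shorten the segment, much as in the drop theorem of Daneš [3].

We turn to the converse. Call $(x_0,p_0)\in\operatorname{gph}\Phi$ an **$s$-blocked point** of $\Phi:X\rightrightarrows Y$ if there are a unit vector $\xi\in Y$ and $\eta>0$ such that

$$0<t\le\eta,\quad p_0-t\xi\in\Phi(x)\quad\Longrightarrow\quad t\le s\|x-x_0\|. \tag{11}$$

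As in the work on single-valued perturbations [9, 11], we locate such a point by a variational principle and then perturb along one direction.

**Lemma 1** *Let $s>\sigma(b)$ in the general case, or $s>\sigma^{\rm co}(b)$ in the convex case. For each $r>0$ there are $z\in Y$ and an $s$-blocked point $(x_0,p_0)$ of $F+P(0,z)$ such that*

$$\|z\|<b+r,\qquad\|x_0-\bar x\|<r,\qquad\|p_0-\bar y\|<r .$$

*If $s>\operatorname{sur}F(\bar x|\bar y)$, one can take $z=0$.*

*Proof* Choose $s_0<s$ satisfying the same strict inequality as $s$, and let $\delta>0$. Condition (5) fails for $c=1/s_0$ at some triple $(x_1,w,v)$. If $s_0>\operatorname{sur}F(\bar x|\bar y)$, Proposition 1(i) allows us to take $v=w$. Pick $y_1\in F(x_1)$ with

$$\rho:=\|v-y_1\|<\min\big\{\delta,\ s_0\,d\big(x_1,F^{-1}(P(w,v))\big)\big\}.$$

Put $z:=w-v$ and $\Phi:=F+P(0,z)$. The graph of $\Phi$ is closed because $P(0,z)$ is compact. Moreover $\Phi^{-1}(w)=F^{-1}(P(w,v))$, and $p_1:=y_1+z\in\Phi(x_1)$ satisfies $\|p_1-w\|=\rho$.

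Let $\varepsilon:=1-s_0/s$ and give $\operatorname{gph}\Phi$ the complete metric $s_0\|x-x'\|+\varepsilon\|p-p'\|$. Ekeland's principle [8], applied to $(x,p)\mapsto\|p-w\|$ at $(x_1,p_1)$, gives $(x_0,p_0)\in\operatorname{gph}\Phi$ such that

$$\|p_0-w\|+s_0\|x_0-x_1\|\le\rho$$

and

$$\|p_0-w\|\le\|p-w\|+s_0\|x-x_0\|+\varepsilon\|p-p_0\|\quad\text{for all }(x,p)\in\operatorname{gph}\Phi .$$

The first inequality implies $\|x_0-x_1\|<d(x_1,\Phi^{-1}(w))$, so $\eta:=\|p_0-w\|>0$. Put $\xi:=(p_0-w)/\eta$. For $p=p_0-t\xi$ with $0<t\le\eta$, the second inequality becomes $(1-\varepsilon)t\le s_0\|x-x_0\|$, which is (11).

Finally, $\|z\|<b+\delta$, $\|x_0-\bar x\|<\delta+\delta/s_0$ and $\|p_0-\bar y\|<2\delta$. It remains to take $\delta$ small. □

A mapping is open at a point $(x_0,w_0)$ of its graph if the image of each neighborhood of $x_0$ is a neighborhood of $w_0$. Metric regularity implies openness.

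**Lemma 2** *Let $(x_0,p_0)$ be an $s$-blocked point of $\Phi$, with $\xi$ as in (11). For $k\ge0$ put*

$$g(x):=k\big(\|x-x_0\|-\|\bar x-x_0\|\big)\xi,\qquad w_0:=p_0+g(x_0).$$

*Then $g$ is $k$-Lipschitz, $g(\bar x)=0$, and $\operatorname{sur}(\Phi+g)(x_0|w_0)\le\max\{s-k,0\}$. If $k\ge s$, then $\Phi+g$ is not open at $(x_0,w_0)$.*

*Proof* Let $0<t\le\eta/2$ and $k\|x-x_0\|\le\eta/2$. If $w_0-t\xi\in\Phi(x)+g(x)$, then $p_0-(t+k\|x-x_0\|)\xi\in\Phi(x)$, and (11) gives

$$t\le(s-k)\|x-x_0\|.$$

For $k\ge s$ this is impossible, so $\Phi+g$ is not open at $(x_0,w_0)$. For $k<s$ and small $t$ it gives $d(x_0,(\Phi+g)^{-1}(w_0-t\xi))\ge t/(s-k)$, whereas $d(w_0-t\xi,(\Phi+g)(x_0))\le t$. □

We can now prove the main result.

**Theorem 4** *Let $F$ be a mapping with closed graph between Banach spaces. For all $k\ge0$ and $b\in[0,\infty]$,*

$$S(k,b)=\max\{\sigma(b)-k,0\},\qquad S^{\rm co}(k,b)=\max\{\sigma^{\rm co}(b)-k,0\}.$$

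*In particular,*

$$\operatorname{rad}(b)=\sigma(b)=S(0,b),\qquad\operatorname{rad}^{\rm co}(b)=\sigma^{\rm co}(b)=S^{\rm co}(0,b).$$

*If $k>\operatorname{rad}(b)$, then for each $r>0$ there is $G=\{0,z\}+g\in\mathcal G(k,b+r)$, with $g$ single-valued, such that $F+G$ is not open at some point of its graph in $B(\bar x,r)\times B(\bar y,r)$. If $k>\operatorname{rad}^{\rm co}(b)$, the same holds with $G=[0,z]+g$.*

*Proof* The argument is the same in both cases. If (5) holds and $kc<1$, then Theorem 3 gives $S(k,b)\ge1/c-k$. Hence $S(k,b)\ge\max\{\sigma(b)-k,0\}$.

Let $s>\sigma(b)$ and $r>0$. Apply Lemma 1 with $r/(1+k)$ in place of $r$, and then Lemma 2 to $\Phi=F+P(0,z)$. The mapping $G:=P(0,z)+g$ belongs to $\mathcal G(k,b+r)$, and it is convex-valued in the convex case. We have $\|x_0-\bar x\|<r$, $\|w_0-\bar y\|<r$ and

$$\operatorname{sur}(F+G)(x_0|w_0)\le\max\{s-k,0\}.$$

Since $r$ and $s$ are arbitrary, the opposite inequality follows. The last assertions are obtained by taking $s=k$. □

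It follows that the hypothesis on $F$ in Theorem 2, restricted to small residuals, is necessary for uniform stability whenever $\bar y$ is a boundary point of $F(\bar x)$.

**Corollary 1** *Let $\bar y\notin\operatorname{int}F(\bar x)$. Then $\operatorname{rad}(b)$ is the supremum of $1/c$ over all $c>0$ for which there is $\delta>0$ such that (1) holds whenever $\|x-\bar x\|<\delta$, $\|y-\bar y\|<b+\delta$ and $d(y,F(x))<\delta$.*

*Proof* The stated condition implies (5) with $\delta/2$. Conversely, assume (5) in the general case, and choose $w\notin F(\bar x)$ with $\|w-\bar y\|<\delta/2$. As $F^{-1}(w)$ is closed, there is $\delta'\in(0,\delta/2)$ with $(1+c)\delta'<d(\bar x,F^{-1}(w))$.

If $\|x-\bar x\|<\delta'$, $\|y-\bar y\|<b+\delta'$ and $d(y,F(x))<\delta'$, then $d(x,F^{-1}(w))>c\,d(y,F(x))$. So (5) with $v=y$ reduces to (1). □

Unlike metric regularity, condition (5) with $b=\infty$ is itself preserved by set-valued perturbations. In the next statement a subscript indicates the mapping for which $\sigma$ is computed.

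**Corollary 2** *If $G\in\mathcal G(k,b')$, then $\sigma_{F+G}(b)\ge\sigma_F(b+b')-k$. The same holds for $\mathcal G^{\rm co}$ and $\sigma^{\rm co}$.*

*Proof* Suppose that $F$ satisfies (5) with $b+b'$ in place of $b$ and with $kc<1$. Let $r$ be given by Theorem 3, and put $H:=F+G$. For $\|x-\bar x\|<r$, $\|w-\bar y\|<r$ and $\|v-w\|<b+r$, apply that theorem to the perturbation $G+K$, where $K:=P(0,w-v)$. We obtain

$$d\big(x,H^{-1}(P(w,v))\big)=d\big(x,(H+K)^{-1}(w)\big)\le\frac{c}{1-kc}\,d(v,H(x)). \qquad\square$$

## 3 Local formulas for the radius

For $\delta>0$ let

$$T(\delta):=\{(x,y,w)\mid y\in F(x),\ w\notin F(x),\ \|x-\bar x\|<\delta,\ \|w-\bar y\|<\delta,\ \|y-\bar y\|<b+\delta\}.$$

We regard $w$ as an observer placed outside $F(x)$, close to $\bar y$. Given also $y^*\in Y^*$, consider the condition

$$[w,y]\cap F(x)=\{y\}\quad\text{and}\quad\langle y^*,y-w\rangle>0. \tag{12}$$

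It says that $y$ is visible from $w$ and that the normal $-y^*$ faces $w$.

**Theorem 5** *(i) In arbitrary Banach spaces,*

$$\operatorname{rad}(b)=\sup_{\delta>0}\inf\{\operatorname{sur}F(x|y)\mid(x,y,w)\in T(\delta)\}.$$

*(ii) If $X$ and $Y$ are Asplund spaces, then*

$$\operatorname{rad}^{\rm co}(b)=\sup_{\delta>0}\inf\{\|x^*\|\mid(x,y,w)\in T(\delta),\ x^*\in\widehat D^*F(x|y)(y^*),\ \|y^*\|=1,\ (12)\text{ holds}\}.$$

*Proof* (i) Let $(x,y,w)\in T(\delta)$ and $K:=\{0,w-y\}$. Since $(x,w)$ lies outside the closed set $\operatorname{gph}F$, the graphs of $F+K$ and $F+w-y$ coincide near $(x,w)$. Hence $\operatorname{sur}(F+K)(x|w)=\operatorname{sur}F(x|y)$. The constant mapping $K$ belongs to $\mathcal G(0,b+2\delta)$ and $\operatorname{rad}(b)=S(0,b)$, so the inequality "$\le$" follows.

Conversely, let $s>\operatorname{rad}(b)$ and $\delta>0$. Take $z$ and $(x_0,p_0)$ from Lemma 1 with $r=\delta/2$, and write $p_0=y+z'$ with $y\in F(x_0)$ and $z'\in\{0,z\}$. Since $F+z'$ is a submapping of $F+\{0,z\}$, the point $(x_0,y)$ is $s$-blocked for $F$. Lemma 2 with $k=0$ gives $\operatorname{sur}F(x_0|y)\le s$.

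By (11), $w:=p_0-t\xi\notin F(x_0)$ for small $t>0$, and then $(x_0,y,w)\in T(\delta)$. This proves "$\ge$".

(ii) Let $x,y,w,x^*,y^*$ be admissible in the infimum, and put $\Phi:=F+[0,w-y]$. We claim that $x^*\in\widehat D^*\Phi(x|w)(y^*)$.

Let $(x_n,w_n)\to(x,w)$ in $\operatorname{gph}\Phi$. Write $w_n=y_n+(1-\lambda_n)(w-y)$ with $y_n\in F(x_n)$ and $\lambda_n\in[0,1]$, so that

$$y_n-y=w_n-w+\lambda_n(w-y).$$

Each cluster point $\lambda$ of $(\lambda_n)$ satisfies $y+\lambda(w-y)\in F(x)$. By (12), $\lambda_n\to0$, and hence $y_n\to y$. Put $\gamma:=\langle y^*,y-w\rangle>0$. For $0<\varepsilon<\gamma/\|w-y\|$ and large $n$,

$$\begin{aligned}\langle x^*,x_n-x\rangle-\langle y^*,w_n-w\rangle&=\langle x^*,x_n-x\rangle-\langle y^*,y_n-y\rangle-\lambda_n\gamma\\&\le\varepsilon\big(\|x_n-x\|+\|w_n-w\|+\lambda_n\|w-y\|\big)-\lambda_n\gamma\\&\le\varepsilon\big(\|x_n-x\|+\|w_n-w\|\big).\end{aligned}$$

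This proves the claim. Thus $\operatorname{sur}\Phi(x|w)\le\|x^*\|$ by Proposition 1(iii), and "$\le$" follows as in (i).

Conversely, let $s>\operatorname{rad}^{\rm co}(b)$ and $\delta>0$. Apply Lemma 1 with a slightly smaller number in place of $s$, then Lemma 2 with $k=0$, and then Proposition 1(iii). We obtain $\Phi=F+[0,z]$ with $\|z\|<b+\delta/2$, a point $(x,p)\in\operatorname{gph}\Phi$ with $\|x-\bar x\|<\delta$ and $\|p-\bar y\|<\delta/2$, and functionals such that

$$x^*\in\widehat D^*\Phi(x|p)(y^*),\qquad\|y^*\|=1,\qquad\|x^*\|<s. \tag{13}$$

Write $p=y+\lambda z$ with $y\in F(x)$ and $\lambda\in[0,1]$. Since $F+\lambda z$ is a submapping of $\Phi$, we have $x^*\in\widehat D^*F(x|y)(y^*)$. Since $[y,p]\subset\Phi(x)$, (13) gives $\langle y^*,y-p\rangle\ge0$.

Choose a unit vector $\xi$ with $\langle y^*,\xi\rangle>0$. By (13) there is $t_0\in(0,\delta/2)$ such that $p-t\xi\notin\Phi(x)$ for all $t\in(0,t_0]$. Put $w:=p-t_0\xi$. Then $\langle y^*,y-w\rangle>0$.

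Suppose that $y+\theta(w-y)\in F(x)$ for some $\theta\in(0,1]$. Adding $(1-\theta)\lambda z\in[0,z]$ would give $p-\theta t_0\xi\in\Phi(x)$, which is false. So (12) holds and $(x,y,w)\in T(\delta)$. This proves "$\ge$". □

In finite dimensions we can pass to the limit. There $x^*\in D^*F(\bar x|y)(y^*)$ means that $x_n^*\in\widehat D^*F(x_n|y_n)(y_n^*)$ for some sequence $(x_n,y_n,x_n^*,y_n^*)\to(\bar x,y,x^*,y^*)$ with $y_n\in F(x_n)$.

**Corollary 3** *Let $m:=\dim Y<\infty$ and $b<\infty$.*

*(i) If $\bar y\notin\operatorname{int}F(\bar x)$, then (4) holds.*

*(ii) If $\dim X<\infty$, then*

$$\operatorname{rad}^{\rm co}(b)\ge\inf\{\|x^*\|\mid y\in F(\bar x)\cap B(\bar y,b),\ x^*\in D^*F(\bar x|y)(y^*),\ \|y^*\|=1,\ \langle y^*,y-\bar y\rangle\ge0\}.$$

*Equality holds if $m\ge2$ and $F(x)$ has zero $(m-1)$-dimensional Hausdorff measure for all $x$ near $\bar x$.*

*Proof* Both inequalities "$\ge$" follow from Theorem 5 by passing to convergent subsequences. In (i) we use the lower semicontinuity of the rate, which also shows that the minimum is attained.

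For "$\le$" in (i), let $y\in F(\bar x)\cap B(\bar y,b)$. For each $\delta>0$ there is $w$ with $(\bar x,y,w)\in T(\delta)$, so Theorem 5(i) applies.

For the equality in (ii), take admissible $y,x^*,y^*$, a sequence as in the definition of $D^*F$, and $\delta>0$. For large $n$, the open set

$$\{w\mid\|w-\bar y\|<\delta,\ \langle y_n^*,y_n-w\rangle>0\}$$

is nonempty. The cone $\{y_n+t(v-y_n)\mid v\in F(x_n),\ t\ge0\}$ has Lebesgue measure zero, since it is a locally Lipschitz image of $F(x_n)\times[0,\infty)$, which has zero $m$-dimensional Hausdorff measure. For $w$ in the open set and outside the cone, $(x_n,y_n,w)$ belongs to $T(\delta)$ and satisfies (12) with $y_n^*$. Hence $\operatorname{rad}^{\rm co}(b)\le\|x^*\|$. □

The perturbations in Theorem 4 destroy regularity at points close to the reference point. If $F(\bar x)$ has empty interior, countably many branches can be combined into one perturbation that destroys it at the reference point itself.

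**Theorem 6** *Let $X$ be a Banach space, $\dim Y<\infty$ and $0<b\le\infty$. Assume that $F(\bar x)$ has empty interior. Then the infimum of all $k$ for which there is $G\in\mathcal G(k,\infty)$ with $\operatorname{diam}G(\bar x)<b$ such that $F+G$ is not metrically regular at $\bar x$ for $\bar y$ equals*

$$\inf\{\operatorname{sur}F(\bar x|y)\mid y\in F(\bar x),\ \|y-\bar y\|<b\}. \tag{14}$$

*Proof* Suppose that $k$ is less than (14) and $b':=\operatorname{diam}G(\bar x)<b$. Then $k<\operatorname{rad}(b')$ by Corollary 3(i), so $F+G$ is metrically regular at $\bar x$ for $\bar y$.

For the converse, assume $\bar x=0$ and $\bar y=0$. Let $y\in F(0)$, $\|y\|<b$ and $k>\operatorname{sur}F(0|y)$. Choose inductively $w_n\to0$ with $\|y\|+2\sup_n\|w_n\|<b$ and

$$w_n\notin F(0),\qquad y+w_n\notin F(0),\qquad y+w_n-w_j\notin F(0)\quad(j\ne n). \tag{15}$$

This is possible because each new point has to avoid only finitely many closed nowhere dense sets. Put

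$$a_n:=w_n-y,\qquad A_n:=\{0,-y\}\cup\{a_j\mid j\ne n\}.$$

The set $A_n$ is compact, so $F+A_n$ has closed graph. By (15), this graph does not contain $(0,w_n)$. Hence there is $\varepsilon_n\in(0,1/n)$ such that

$$d(w_n,F(x)+A_n)>(1+k)\varepsilon_n\quad\text{whenever }\|x\|<\varepsilon_n. \tag{16}$$

By the last assertion of Lemma 1, applied at $(0,y)$, the mapping $F$ has a $k$-blocked point $(x_n,y_n)$ with $\|x_n\|$ and $\|y_n-y\|$ less than $\varepsilon_n/(1+k)$. Lemma 2 gives a $k$-Lipschitz mapping $g_n$ with $g_n(0)=0$ such that $F+g_n$ is not open at $(x_n,y_n+g_n(x_n))$. Define

$$G(x):=\operatorname{cl}\big(\{0\}\cup\{a_n+g_n(x)\mid n\ge1\}\big).$$

Then $G\in\mathcal G(k,\infty)$ and $\operatorname{diam}G(0)<b$.

Each point of $G(x)$ other than $a_n+g_n(x)$ lies within $k\|x\|$ of $A_n$. By (16), the graphs of $F+G$ and $F+a_n+g_n$ therefore coincide on the open set

$$\{(x,w)\mid\|x\|<\varepsilon_n,\ \|w-w_n\|<\varepsilon_n\}.$$

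This set contains $(x_n,y_n+a_n+g_n(x_n))$, so the rate of $F+G$ vanishes at that point. These points converge to $(0,0)$, and Proposition 1(ii) gives $\operatorname{sur}(F+G)(0|0)=0$. □

## 4 Stability with no restriction on the diameter

In this section we show that $\operatorname{rad}^{\rm co}(b)$ does not depend on $b$ for two classes of mappings. The following computation is Robinson's [15] when $v=w$.

**Lemma 3** *Let $\Phi:X\rightrightarrows Y$ have convex graph, and let $B(0,st)\subset\Phi(B(0,t))$ for some $s,t>0$. If $0<\delta<st$, $\|x\|\le\delta$ and $\|w\|\le\delta$, then*

$$d\big(x,\Phi^{-1}([w,v])\big)\le\frac{t+\delta}{st-\delta}\,d(v,\Phi(x))\quad\text{for every }v\in Y .$$

*Proof* Let $y\in\Phi(x)$ and $\rho:=\|v-y\|$. We may assume $\rho>0$. The point $p:=w+(st-\delta)(v-y)/\rho$ lies in $B(0,st)$, so $p\in\Phi(u)$ for some $u\in B(0,t)$. With $\lambda:=\rho/(\rho+st-\delta)$ we have

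$$(1-\lambda)v+\lambda w=(1-\lambda)y+\lambda p\in\Phi(x+\lambda(u-x)).$$

Finally, $\lambda\|u-x\|\le\rho(t+\delta)/(st-\delta)$. □

**Theorem 7** *Let $F$ have closed graph and satisfy one of the following conditions:*

*(a) $\operatorname{gph}F$ is convex;*

*(b) $\dim Y<\infty$, $F$ is convex-valued and lower semicontinuous at $\bar x$, and the boundary of $F(\bar x)$ contains no nondegenerate segment with endpoint $\bar y$.*

*Then $\operatorname{rad}^{\rm co}(b)=\operatorname{sur}F(\bar x|\bar y)$ for all $b\in[0,\infty]$. If $G$ has closed convex values, bounded or not, and satisfies (2) near $\bar x$, then*

$$\operatorname{sur}(F+G)(\bar x|\bar y+\bar z)\ge\operatorname{sur}F(\bar x|\bar y)-k\quad\text{for every }\bar z\in G(\bar x).$$

*Proof* Assume $\bar x=0$ and $\bar y=0$. By (6) and Theorems 3 and 4, it suffices to show that $\sigma^{\rm co}(\infty)\ge\operatorname{sur}F(0|0)$.

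(a) If $0<s<\operatorname{sur}F(0|0)$, then $B(0,st)\subset F(B(0,t))$ for some $t>0$. Lemma 3 with $\delta\to0$ gives $\sigma^{\rm co}(\infty)\ge s$.

(b) Let $s>\sigma^{\rm co}(\infty)$. Lemma 1 gives $s$-blocked points $(x_n,p_n)\to(0,0)$ of mappings $F+[0,z_n]$. Choose $y_n\in F(x_n)$ with $p_n-y_n\in[0,z_n]$. As in the proof of Theorem 5(i), $\operatorname{sur}F(x_n|y_n)\le s$. By Proposition 1(ii), it is enough to prove that $y_n\to0$.

Suppose not. Along a subsequence, there are then $\theta_n\in(0,1]$ with $\theta_ny_n\to u\ne0$. By lower semicontinuity there are $y_n'\in F(x_n)$ with $y_n'\to0$. For $\lambda\in[0,1]$, the points $y_n'+\lambda\theta_n(y_n-y_n')\in F(x_n)$ converge to $\lambda u$. Hence $\lambda u\in F(0)$.

On the other hand, (11) shows that arbitrarily small translates of $[p_n,y_n]$ miss $F(x_n)$. Since $p_n+\lambda\theta_n(y_n-p_n)\to\lambda u$, there are $v_n\notin F(x_n)$ with $v_n\to\lambda u$. Separate $v_n$ from $F(x_n)$ by a functional of norm one. By lower semicontinuity, any cluster point of these functionals supports $F(0)$ at $\lambda u$. Thus $[0,u]$ lies in the boundary of $F(0)$, contrary to (b). □

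For mappings with convex graph there is also a two-sided statement, in which $F$ itself need not be regular. Replacing the perturbation by its value at $\bar x$ changes the rate by at most $k$.

**Theorem 8** *Let $F$ have closed convex graph. Let $G$ have closed convex values and satisfy (2) near $\bar x$, and assume that $A:=G(\bar x)$ is bounded. Then for every $\bar w\in F(\bar x)+A$,*

$$\operatorname{sur}(F+A)(\bar x|\bar w)-k\le\operatorname{sur}(F+G)(\bar x|\bar w)\le\operatorname{sur}(F+A)(\bar x|\bar w)+k .$$

*Proof* Assume $\bar x=0$ and $\bar w=0$.

For the first inequality, let $k<k'<s<\operatorname{sur}(F+A)(0|0)$, and fix $t>0$ with $B(0,st)\subset F(B(0,t))+A$. Take $\delta>0$ so small that (2) holds on $B(0,2\delta)$ and

$$q:=\frac{k't+(1+2k')\delta}{st}<1 .$$

Put $\kappa:=(t+\delta)/(st)$. Suppose that $\|x\|\le\delta$, $\|w\|\le\delta$, $y\in F(x)$ and $z\in G(x)$, and that $h:=w-y-z$ satisfies $0<\kappa\|h\|\le\delta$.

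Choose $u\in B(0,t)$, $p\in F(u)$ and $a\in A$ with $p+a=st\,h/\|h\|$. Choose $a'\in G(x)$ with $\|a'-a\|\le k'\delta$. With $\lambda:=\|h\|/(st+\|h\|)$, set

$$x':=x+\lambda(u-x),\qquad y':=y+\lambda(p-y),\qquad z'':=z+\lambda(a'-z).$$

By convexity $y'\in F(x')$ and $z''\in G(x)$, and we have $y'+z''=(1-\lambda)w+\lambda(a'-a)$. Pick $z'\in G(x')$ with $\|z'-z''\|\le k'\|x'-x\|$. Then

$$\|x'-x\|\le\kappa\|h\|,\qquad\|w-y'-z'\|\le\lambda\big(\delta+k'\delta+k'(t+\delta)\big)\le q\|h\| .$$

Start from data with $\|x_0\|+\kappa\|h_0\|/(1-q)\le\delta$, and repeat this step as long as the residual is nonzero. The points $x_n$ stay in $B(0,\delta)$ and converge. The points $p_n$ are bounded because $A$ is bounded. Hence the $y_n$, which are convex combinations of $y_0,p_0,\dots,p_{n-1}$, are bounded too. Since $\sum_n\lambda_n<\infty$, the sequence $(y_n)$ converges, and then so does $(z_n)$.

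By closedness we obtain $\hat x$ with $w\in(F+G)(\hat x)$ and $\|\hat x-x_0\|\le\kappa\|h_0\|/(1-q)$. By Proposition 1(i), $\operatorname{sur}(F+G)(0|0)\ge(1-q)/\kappa$. The right side tends to $s-k'$ as $\delta\to0$, which proves the first inequality.

For the second, let $k<k'<s<\operatorname{sur}(F+G)(0|0)$. For small $t>0$, the convex set $D:=F(B(0,t))+A$ satisfies $B(0,st)\subset D+B(0,k't)$. Separation gives $B(0,(s-k')t)\subset\operatorname{cl}D$.

We use [15, Lemma 1]: if $Z$ is a Banach space and a closed convex subset of $Z\times Y$ has bounded projection on $Z$, then its projection on $Y$ has the same interior as the closure of that projection. Apply this to

$$\{((u,a),w)\mid\|u\|\le t,\ a\in A,\ w-a\in F(u)\},$$

whose projection on $Y$ is $D$. It follows that $D$ contains the open ball of radius $(s-k')t$ about $0$. Lemma 3, with $\Phi=F+A$ and $v=w$, now gives $\operatorname{sur}(F+A)(0|0)\ge s-k'$. □

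Apply the Robinson–Ursescu theorem [15, 17] to the mapping $(x,a)\mapsto F(x)+a$ on $X\times A$. Together with Lemma 3, it shows that $\operatorname{sur}(F+A)(\bar x|\bar w)>0$ exactly when $\bar w\in\operatorname{int}(F(X)+A)$. Theorems 7(a) and 8 also cover an additional summand that is strictly differentiable at $\bar x$: one adds its linearization to $F$ and the remainder to $G$.

We close with four examples, in which all norms are Euclidean. The first is covered by Theorem 7 but not by Theorem 2 or by local sum-stability.

**Example 1** Define $F,G:\mathbb R\rightrightarrows\mathbb R^2$ by

$$F(x)=[-1,1]\times\{x\},\qquad G(x)=\{(2\theta,\theta x/2)\mid0\le\theta\le1\}.$$

Here $\operatorname{sur}F(0|0)=1$ and $k=1/2$, so Theorem 7 gives $\operatorname{sur}(F+G)(0|0)\ge1/2$.

Theorem 2 does not apply, because $\operatorname{diam}G(0)=2$ and $F$ is not metrically regular at $0$ for $(-1,0)$. Local sum-stability would require points of $(F+G)(x)$ near $0$ to split into two summands near $0$. But for $x\ne0$ the only splitting of $(0,5x/4)$ is $(-1,x)+(1,x/4)$.

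Convexity of the values of $G$ is essential. Take the submapping $G_1(x)=\{(0,0),(1,x/4)\}$ and $w=(-x^2,5x/4)$ with small $x\neq0$. Then $d(w,(F+G_1)(x))\le x^2$, while $d(x,(F+G_1)^{-1}(w))=|x|/4$. So $F+G_1$ is not metrically regular at $0$ for $0$.

**Example 2** Let $X=Y=\mathbb R$ and $\bar x=\bar y=0$. For $F(x)=\{x,2\}$, Theorem 5 shows that both radii equal $1$ if $b<2$ and $0$ if $b\ge2$.

For $F(x)=\{x,x+1,2\}$, the radius $\operatorname{rad}(b)$ is unchanged. The singular branch is now hidden behind a regular one, however, and $\operatorname{rad}^{\rm co}(b)=1$ for all $b\in[0,\infty]$.

**Example 3** Consider the complementarity mapping $F(x)=Mx+N_{\mathbb R^n_+}(x)$, where $M$ is a square matrix and $N$ denotes the normal cone. Let $\bar x=0$ and $\bar y=-\mu$, where $\mu\ge0$ has at least one zero component.

By [5, 16], $F$ is metrically regular at $0$ for $y\le0$ exactly when $\det M_{II}>0$ for all nonempty $I\subset\{i\mid y_i=0\}$. Hence (4) gives, for finite $b$,

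$$\operatorname{rad}(b)>0\iff b<\inf\{\|\mu_I\|\mid I\ne\emptyset,\ \det M_{II}\le0\}.$$

The assumption $\bar y\notin\operatorname{int}F(\bar x)$ cannot be omitted from (4). For $n=1$, $M=-1$ and $\mu=1$ we have $\operatorname{sur}F(0|0)=0$, yet Theorem 5(i) gives $\operatorname{rad}(b)=1$ for all $b\ge1$.

**Example 4** Let $\psi:[0,\infty)\to[0,\infty)$ be continuous with $\psi(0)=0$ and $\psi(x)\ge\sqrt x$, and let $\psi$ be constant near each point $1/n$. Put $F(x)=\mathbb R$ for $x\le0$ and

$$F(x)=\mathbb R\setminus\big((x,2x)\cup(1+\psi(x),\,1+\psi(x)+x)\big)\quad\text{for }x>0 .$$

Let $\bar x=\bar y=0$. The rate of $F$ vanishes at $(1/n,1+\psi(1/n))$ for large $n$, and hence at $(0,1)$. Theorem 5(i) gives $\operatorname{rad}(1/2)=1$ and $\operatorname{rad}(1)=0$.

Nevertheless, $F+G$ is metrically regular at $0$ for $0$ for every $G\in\mathcal G(k,\infty)$ with $k<1$. If $G(0)\subset[-1/2,1/2]$, this follows from Theorem 3.

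Otherwise $G(0)$ contains a point $a$ with $|a|>1/2$. For small $x>0$, choose $z_0,z_1\in G(x)$ with $|z_0|\le x$ and $|z_1-a|\le x$. If some $w$ lies outside $(F+G)(x)$, then $w-z_0$ and $w-z_1$ lie in different gaps of $F(x)$, so

$$\big||a|-1-\psi(x)\big|\le4x .$$

This fails for all small $x>0$. Hence $(F+G)(x)=\mathbb R$ for all $x$ near $0$.

Thus the assumption on the interior of $F(\bar x)$ cannot be removed from Theorem 6. Without it, regularity at the reference point may persist on neighborhoods that shrink with $G$.
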